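# Privileged Features Distillation from Negative Query Groups: Minimax Rates under Arbitrary Engagement Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

*Privileged features distillation* (PFD) fits a student ranker to a teacher that sees offline-only features, such as clicks. Most of the query groups that the teacher scores are *negative*: nothing in them was purchased. Existing theory treats these groups as unlabeled samples from the target distribution. But they are selected by their outcome, and the student is evaluated on the other groups.

We determine what negative groups are worth. Suppose there are $n$ positive and $m$ negative groups of $K$ documents, and the student has $d$ bits. Purchase odds may vary arbitrarily up to $\Gamma$ times the overall odds, and the teacher's probability vector has squared norm at most $\nu$. For randomized candidates and large students, the minimax AUC regret is
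$$\text{teacher error}+\sqrt{\nu\Big(\frac Kn+\log\Gamma+\frac{d}{n+m/\Gamma}\Big)},$$
capped at 1 and up to a factor $\log K$. No independence is assumed in user behavior. Given enough negative groups, the number of positive groups needed therefore does not depend on the student, although standard PFD can have constant regret. The term $\nu\log\Gamma$ shows that a very predictive teacher limits every algorithm. When engagement depends only on a hidden session, this floor disappears: for fixed $K$, NDCG regret $\varepsilon$ costs $\Theta(\Gamma^{1/\lfloor K/2\rfloor}/\varepsilon^4)$ positive groups.

## 1 Introduction

A search log records clicks, cart events and other signals that a deployed ranker cannot see. PFD [XLG+20] gives these *privileged features* to a teacher and trains the ranker on the teacher's scores. Yang, Sanghavi, Rahmanian, Bakus and Vishwanathan [YSR+22] studied why this works. They found that PFD helps most when positive labels are sparse, and that the most predictive privileged feature does not produce the best student.

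In their public-data experiments, between 2% and 9% of query groups contain a positive label. The teacher is trained on those groups and then labels the rest. Their analysis attributes the gain to these extra samples, assuming that labeled and unlabeled samples have the same distribution. However, people who buy and people who browse need not like the same products. Correcting the mismatch by reweighting requires the probability that a group converts, which can be as hard to learn as the ranker itself. It has therefore been unclear whether negative groups can help a student that is too large to learn from the positive groups.

**In this paper** we answer this question with nearly matching upper and lower bounds. Our **main contributions** are:

- We give a distillation algorithm for any finite student class, any listwise teacher and any engagement mechanism with bounded odds (Theorem 1). With enough negative groups, the student's size drops out of its guarantee. Standard PFD can fail under the same assumptions (Example 1).
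- We prove that every term in the guarantee is necessary, up to a factor $\log K$ (Theorem 2). This identifies two costs of predictive power.
  - Predicting *which* document is bought raises an error floor that no number of negative groups removes.
  - Predicting *whether* anything is bought reduces the effective number of negative groups.
- The upper bound rests on a decomposition theorem: however a user's response depends on the candidates, it acts like a hidden session type plus small noise (Theorem 3).
- When engagement depends only on the session, we find the optimal label complexity for NDCG at any cutoff. Two documents per group suffice for consistency (Theorem 4).
- For linear students with Gaussian features, one principal component analysis achieves a similar guarantee (Theorem 5).

Section 2 reviews earlier work, Section 3 gives the model and algorithms, and Section 4 states the results. All proofs are in Appendix A.

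## 2 Related Work

**Learning with privileged features** began with [VV09]. It was combined with distillation in [LBSV16, XLG+20], and the limits of privileged empirical risk minimization were studied in [SS23].

**Theory of PFD** includes the linear analysis of [YSR+22] and the bounds of Xia and Wainwright [XW24] for general function classes. Both assume labels missing completely at random. Variance reduction by soft labels is studied in [MRR+21], and propagation of teacher bias in [YW26]. The bias considered here is present even for an exact teacher.

**Selection bias** can be corrected by importance weighting when the weights are available [CMM10]. When they are only known to be bounded, domain adaptation is hard in general [BU12]. Our odds condition is a one-sided version of the sensitivity model of [Tan06].

**Learning from untrusted data** is the closest technical line. Combining a small trusted sample with a large untrusted one is the semi-verified model of [CSV17, MV18]. Batches are known to help against corruption [QV18, JO20], even when most batches are corrupt [DJKS23]. An error floor of order $\sqrt{\log\Gamma}$ is familiar from list-decodable Gaussian estimation [DKS18]. These batch results assume that every genuine batch consists of i.i.d. examples from one distribution, so that genuine batches agree with each other. Positive query groups need not agree: users differ, and each response depends on the whole list. We need no such assumption.

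**Hidden session models** appear in ranking theory [CLM10], meta-learning [KSS+20] and self-supervised learning [ZLR+24]. The last two use second moments of auxiliary data to reduce label cost. The second-moment case of Theorem 4(a) and the estimator in Theorem 5 follow that idea.

**Proof techniques** that we borrow are covers built from unlabeled data [HKLM22], the sampling argument behind PAC-Bayesian margin bounds [LSM01], and moment matching for limited independence [BGP12]. Theorem 3 is similar in spirit to Austin's decomposition of a measure into concentrated parts [Aus18], but its statement and proof are different.

## 3 Problem Setup and Algorithms

A query group is $G=(x_i,z_i)_{i\le K}$ with $K\ge2$. Here $x_i\in\mathcal X$ is regular and $z_i\in\mathcal Z$ is privileged. Except in Section 4.5, these sets are finite, of any size. A positive group also has a purchased document $I\in[K]$; if there are several, we pick one at random.

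We observe $n\ge1$ i.i.d. positive groups $(G,I)\sim Q$ and, independently, $m\ge 0$ i.i.d. unlabeled groups $G\sim P$. The law $P$ may be that of the negative groups or of all traffic. Logarithms are natural, and $C,c>0$ denote absolute constants.

The student class $\mathcal F$ has at most $2^d$ members, with $d\ge1$ an integer. A pairwise metric assigns to each $f$ a function $\phi_f:\mathcal X^2\to[0,1]$. For AUC, $\phi_f(x,x')=\mathbb 1\{f(x)>f(x')\}+\frac12\mathbb 1\{f(x)=f(x')\}$. The RankNet loss with bounded scores also fits, after an affine rescaling. Define
$$u_f(G,i)=\frac1{K-1}\sum_{j\ne i}\phi_f(x_i,x_j),\qquad U(f)=\mathbb E_Q\,u_f(G,I).$$
A learner outputs $\hat f\in\mathcal F$ and incurs $\mathrm{Reg}=\max_fU(f)-U(\hat f)$.

**Definition 1 (Overlap).** The pair $(P,Q)$ has *overlap* $\Gamma\ge2$ if $Q(G)\le\Gamma P(G)$ for every $G$.

When $P$ describes the negative groups, this says that the odds of a purchase given $G$ are at most $\Gamma$ times the overall odds. They are otherwise arbitrary and unknown.

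**Definition 2 (Spread).** Random elements $x_1,\dots,x_K$ are *$B$-spread* with respect to a distribution $\rho$, where $B\ge1$, if for every $S\subseteq[K]$ and all values $x_i'$,
$$\Pr(x_i=x_i'\text{ for all }i\in S)\le\prod_{i\in S}B\rho(x_i').$$

I.i.d. candidates have $B=1$. More generally, each candidate may depend on the query and on earlier candidates, provided its conditional law is at most $B\rho$.

A teacher maps $G$ to a probability vector $a(G)$ over its documents. It gives student $f$ the score $t_f(G)=\sum_ia_i(G)u_f(G,i)$.

**Definition 3 (Sharpness and error).** The teacher has *sharpness* $\nu$ if $\|a(G)\|_2^2\le\nu$ for all $G$. It has *error* $b$ if $|U(f)-\mathbb E_Qt_f|\le b$ for all $f\in\mathcal F$.

We call the teacher *exact* if $a_i(G)=Q(I=i\mid G)$. Then $b=0$, and $\|a\|_2^2$ is the probability that a draw from the teacher names the purchased document. Thus $\nu\in[1/K,1]$ measures predictive power.

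**Remark 1.** We treat the teacher as given. Suppose instead that it is fitted by maximum likelihood on $n$ further positive groups, over a finite class $\mathcal A$ of sharpness-$\nu$ teachers containing the exact one. The standard Hellinger bound [Zha06] then gives $\mathbb Eb=O(\sqrt{\log(2|\mathcal A|)/n})$. The case of interest is a teacher that privileged features make much simpler than the student.

### 3.1 Shortlist distillation

Let $M=\lfloor m/(2\Gamma)\rfloor$ and fix a radius $\varepsilon$.

**Step I: Building a shortlist from the unlabeled groups.** If $M<n$, set $\mathcal L=\mathcal F$. Otherwise, let $\delta(f,f')$ be the average of the $M$ largest values of $|t_f(G)-t_{f'}(G)|$ over the unlabeled groups. Let $\mathcal L$ be a maximal subset of $\mathcal F$ whose pairwise distances $\delta$ exceed $\varepsilon$.

**Step II: Selecting on the positive groups.** Return the $f\in\mathcal L$ with the highest average $t_f$ on the positive groups.

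The unlabeled groups thus decide only which students are interchangeable. The positive groups decide which is best.

### 3.2 Other algorithms for comparison

**Standard PFD** maximizes $\alpha\sum_{\text{positive}}u_f(G,I)+(1-\alpha)\sum_{\text{all}}t_f(G)$ for some $\alpha\in(0,1)$. This is the objective of [YSR+22], with the pairwise metric as the loss.

**Positive-only learners** are arbitrary algorithms that discard the unlabeled groups. They correspond to $m=0$.

## 4 Theoretical Insights

### 4.1 Negative groups remove the student's size from the label cost

**Theorem 1.** *Suppose that $(P,Q)$ has overlap $\Gamma$, that the candidates are $B$-spread under $P$, and that the teacher has sharpness $\nu$ and error $b$. With a radius depending only on $n,m,K,d,B,\Gamma,\nu$, shortlist distillation satisfies*
$$\mathbb E\,\mathrm{Reg}\le 2b+C\sqrt\nu\left(B\sqrt{\frac Kn}+\log(BK)\sqrt{\log\Gamma+\frac d{n+m/\Gamma}}\right).$$

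The privileged features, the teacher and the decision to buy may all depend on the entire candidate list. The algorithm does not need to know $\rho$.

For example, take $B=O(1)$ and an exact teacher with $\nu=O(1/K)$. If $K/\log^2K\gtrsim\varepsilon^{-2}\log\Gamma$ and $m\gtrsim\Gamma d$, then $O(1/\varepsilon^2)$ positive groups give regret $\varepsilon$ for every student class.

**Example 1 (Standard PFD can fail).** Let $K$ be a multiple of 4. There is an instance with $B=1$, $\Gamma=3$, $d=2nK$ and an exact teacher with $\nu=4/K$, in which two thirds of the non-buyers have the opposite taste to buyers. As $m\to\infty$, standard PFD has AUC regret at least $1/8$ for every $\alpha$. Theorem 1 gives $O(n^{-1/2}+K^{-1/2}\log K)$. At these parameter values, every positive-only learner also has constant worst-case regret, by the next theorem.

### 4.2 A very predictive teacher limits every algorithm

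Let $\mathcal R$ be the minimax expected AUC regret under the assumptions of Theorem 1 with $B=1$. We take the worst case over feature spaces, student classes and teachers with the given $d$ and $\nu$. The learner knows everything except $(P,Q)$.

**Theorem 2.** *Let $4/K\le\nu\le1$, $0\le b\le1$ and $d\ge K+n\log\Gamma$. Put*
$$\Delta=\sqrt{\nu\Big(\frac Kn+\log\Gamma+\frac d{n+m/\Gamma}\Big)}.$$
*Then $c\min\{1,b+\Delta\}\le\mathcal R\le C\min\{1,b+\Delta\log K\}$.*

The condition on $d$ says that the student is large relative to the positive sample. A more predictive privileged feature can lower $b$, by making an accurate teacher easier to learn. The theorem shows what it costs.

First, it raises $\nu$. For $\nu=1$ the minimax regret is a constant, even with an exact teacher and infinitely many negative groups.

Second, it raises $\Gamma$. Let $e_{\max}$ be the largest purchase probability given $G$, and let $n/m$ equal the overall odds. The smallest valid odds bound $\Gamma$ then gives
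$$n+m/\Gamma=n/e_{\max}.$$
The effective sample is larger than $n$ by the factor $1/e_{\max}$. This factor grows as purchases become sparser, and it equals 1 if the features can make a purchase certain. Both effects point the same way as the ablations of [YSR+22], and neither involves the dimension of $z$.

**Example 2 (An intermediate feature has the best guarantee).** Give document $i$ the utility $\log v_i$ plus independent standard Gumbel noise, where $v_i\in[1,V]$ depends on $x_i$ and a hidden session. Let the bit $z_i$ flag the $k\le K/2$ highest utilities. Whether a purchase occurs may depend on the session, $x$ and $z$, and any purchase goes to the highest utility.

The teacher that is uniform on the flagged documents has $\nu=1/k$ and $b\le V(k+1)/(K-k)$. For bounded $B,\Gamma,V$, with $n\ge K$ and $m\ge d$, Theorem 1 gives regret $O(k/K+\log K/\sqrt k)$. This is smallest near $k=(K\log K)^{2/3}$.

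**Remark 2.** Extra information can always be ignored. Theorem 2 says that the accuracy of a sharp teacher does not, alone, guarantee a good student. Given $T$ teachers, one can run the algorithm for each and select on held-out positive groups. By Hoeffding's inequality, this attains the best of their guarantees up to a constant factor and an additive $O(\sqrt{\log T/n})$.

**Remark 3.** Some condition like spread is necessary. Take a hard instance with $K=4$ and $\nu=1$, and copy every document $r$ times. The sharpness falls to $1/r$, but the regret remains constant.

### 4.3 Arbitrary user behavior acts like a hidden session type

The difficulty in Theorem 1 is showing that the shortlist is short. The teacher chooses its weights after seeing the candidates, so $t_f(G)$ need not concentrate. The following result replaces concentration.

**Theorem 3.** *Let $\omega_1,\dots,\omega_J$ be $\beta$-spread with respect to a distribution $\mu$ on a finite set $\Omega$. Let $c_1,\dots,c_J$ be any random variables on the same finite probability space with $\sum_ic_i^2\le1$. Fix $\lambda>0$ and a finite set $\Phi$ of functions $\Omega\to[-1,1]$. Then there is a random $\xi\in L^2(\mu)$ with $\|\xi\|\le10\sqrt{\beta J}$ such that, for every $\phi\in\Phi$,*
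$$\mathbb E\exp\Big(\lambda\Big|\sum_ic_i\phi(\omega_i)-\langle\xi,\phi\rangle\Big|\Big)\le8\exp\big(81\lambda^2\log^2(4\beta J)\big).$$

The sum can be as large as $\sqrt J$, and representing it exactly can require a vector of norm about $\sqrt{|\Omega|}$. A logarithmic remainder removes all dependence on $|\Omega|$ and $|\Phi|$. We may think of $\xi$ as the taste of the session. Tastes lie in a Hilbert ball of bounded radius, so a population of them can distinguish only boundedly many students.

### 4.4 Session-level engagement has no error floor

The floor in Theorem 2 comes from engagement that reacts to the particular candidates. We now consider users who differ only in their overall willingness to buy, given the teacher's scores.

Draw a hidden session $\theta$. Given $\theta$, let the pairs $(x_i,z_i)$ be i.i.d., with $x_i$ following a fixed known law $\rho$. The law of $z_i$ given $(x_i,\theta)$ is arbitrary. At most one document is purchased, and it is document $i$ with probability
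$$e(\theta)\,g(x_i,z_i)/K.$$
Here $g\in[0,1]$ is a known pointwise teacher. The engagement $e\in[0,1]$ is unknown and satisfies $e\le\Gamma\,\mathbb Ee$. So the teacher is correct up to a factor for each session, which a within-group ranking loss cannot identify.

Let $P$ be the law of all traffic, and put $\bar g=\mathbb E[eg]/\mathbb Ee$. In this subsection $U(f)=\mathbb E_Q\,\mathrm{disc}(\text{rank of }I\text{ under }f)$, where $\mathrm{disc}:[K]\to[0,1]$ is nonincreasing and ties are broken at random. This includes NDCG at any cutoff.

**Theorem 4.** *(a) For every even $p$ with $2\le p\le K$, a shortlist algorithm that is given $\Gamma$ and $\bar g$ achieves*
$$\mathbb E\,\mathrm{Reg}\le C\Big(\frac{p\,\Gamma^{2/p}}{\bar g^2n}\Big)^{1/4}+\frac C{\bar g}\Big(\frac{\Gamma^2(d+\log n)}m\Big)^{1/(2p)}.$$
*(b) Let $p=2\lfloor K/2\rfloor$ and $\mathrm{disc}(1)>\mathrm{disc}(K)$. For all $n$ and $\Gamma\ge2$, there is a problem with $\bar g=1/2$ on which every learner, for every $m$, has worst-case expected regret at least*
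$$c'\min\{1,(\Gamma^{2/p}/n)^{1/4}\},$$
*where $c'>0$ depends only on $K$ and $\mathrm{disc}$.*

Fix $K$ and the discount, and take $\bar g=1/2$. With unlimited unlabeled data, the label complexity for small $\varepsilon$ is then $\Theta(\Gamma^{1/\lfloor K/2\rfloor}/\varepsilon^4)$. Each further pair of documents weakens the effect of engagement bias.

### 4.5 Linear students need only principal components

Finally, consider Gaussian regular features, as in [YSR+22]. Under $P$ and given the query $q$, let the $x_i\in\mathbb R^d$ be i.i.d. $\mathcal N(0,\Sigma_q)$ with $\Sigma_q\preceq I$. The privileged features are arbitrary.

Put $\xi=\sum_ia_ix_i$ and $w^*=\mathbb E_Q\xi$. If the features are isotropic under $Q$, then $w^*/K$ is the population least-squares fit to the teacher on positive groups. Let $V$ be the span of the top $K$ eigenvectors of the average of $\xi\xi^\top$ over the unlabeled groups. Let $\hat w$ be the projection onto $V$ of the average of $\xi$ over the positive groups.

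**Theorem 5.** *Under overlap $\Gamma$ and sharpness $\nu$, with $d\ge K$ and $m\ge\Gamma$,*
$$\mathbb E\|\hat w-w^*\|_2^2\le C\nu\Big(\frac Kn+\Gamma+\frac{\Gamma d}m\Big).$$

For bounded $\Gamma$ and $m\ge n$, this polynomial-time estimator has error of order $\Delta$, with no logarithmic loss.

## 5 Conclusion

Negative query groups can remove the student's size from the number of purchases needed, under arbitrary engagement with bounded odds. To do so, they should be used to shortlist students, leaving the choice to the positive groups. Their value is governed by how well the privileged features predict which document is bought and whether one is.

Several gaps remain. Theorem 2 is tight only up to $\log K$, and we do not claim the best dependence on $B$. Theorem 1 concerns pairwise metrics and is informative only when $1/\nu\gg\log^2(BK)\log\Gamma$. The shortlist algorithms enumerate the student class. All lower bounds are worst-case, and we report no experiments.

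## References

- [Aus18] T. Austin. Measure concentration and the weak Pinsker property. *Publ. Math. IHÉS*, 2018.
- [BGP12] I. Benjamini, O. Gurel-Gurevich, R. Peled. On k-wise independent distributions and Boolean functions. arXiv, 2012.
- [BU12] S. Ben-David, R. Urner. On the hardness of domain adaptation and the utility of unlabeled target samples. *ALT*, 2012.
- [CLM10] W. Chen, T.-Y. Liu, Z. Ma. Two-layer generalization analysis for ranking using Rademacher average. *NeurIPS*, 2010.
- [CMM10] C. Cortes, Y. Mansour, M. Mohri. Learning bounds for importance weighting. *NeurIPS*, 2010.
- [CSV17] M. Charikar, J. Steinhardt, G. Valiant. Learning from untrusted data. *STOC*, 2017.
- [DJKS23] A. Das, A. Jain, W. Kong, R. Sen. Efficient list-decodable regression using batches. *ICML*, 2023.
- [DKS18] I. Diakonikolas, D. Kane, A. Stewart. List-decodable robust mean estimation and learning mixtures of spherical Gaussians. *STOC*, 2018.
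- [HKLM22] M. Hopkins, D. Kane, S. Lovett, G. Mahajan. Realizable learning is all you need. *COLT*, 2022.
- [JO20] A. Jain, A. Orlitsky. A general method for robust learning from batches. *NeurIPS*, 2020.
- [KSS+20] W. Kong, R. Somani, Z. Song, S. Kakade, S. Oh. Meta-learning for mixed linear regression. *ICML*, 2020.
- [LBSV16] D. Lopez-Paz, L. Bottou, B. Schölkopf, V. Vapnik. Unifying distillation and privileged information. *ICLR*, 2016.
- [LSM01] J. Langford, M. Seeger, N. Megiddo. An improved predictive accuracy bound for averaging classifiers. *ICML*, 2001.
- [MRR+21] A. Menon, A. Rawat, S. Reddi, S. Kim, S. Kumar. A statistical perspective on distillation. *ICML*, 2021.
- [MV18] M. Meister, G. Valiant. A data prism: semi-verified learning in the small-alpha regime. *COLT*, 2018.
- [PT86] A. Pajor, N. Tomczak-Jaegermann. Subspaces of small codimension of finite-dimensional Banach spaces. *Proc. AMS*, 1986.
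- [QV18] M. Qiao, G. Valiant. Learning discrete distributions from untrusted batches. *ITCS*, 2018.
- [SS23] M. Sharoni, S. Sabato. On the capacity limits of privileged ERM. *AISTATS*, 2023.
- [Tan06] Z. Tan. A distributional approach for causal inference using propensity scores. *JASA*, 2006.
- [VV09] V. Vapnik, A. Vashist. A new learning paradigm: learning using privileged information. *Neural Networks*, 2009.
- [XLG+20] C. Xu et al. Privileged features distillation at Taobao recommendations. *KDD*, 2020.
- [XW24] E. Xia, M. Wainwright. Prediction aided by surrogate training. arXiv:2412.09364.
- [YSR+22] S. Yang, S. Sanghavi, H. Rahmanian, J. Bakus, S. V. N. Vishwanathan. Toward understanding privileged features distillation in learning-to-rank. arXiv:2209.08754.
- [YW26] K. Yamamoto, M. Wainwright. Residual-as-teacher: mitigating bias propagation in student–teacher estimation. arXiv:2603.25466.
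- [Zha06] T. Zhang. From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.*, 2006.
- [ZLR+24] R. Zhai, B. Liu, A. Risteski, Z. Kolter, P. Ravikumar. Understanding augmentation-based self-supervised representation learning via RKHS approximation and regression. *ICLR*, 2024.

## A Proofs for Theoretical Insights

Besides standard concentration inequalities, we use three facts.

- **Donsker–Varadhan.** $\log\mathbb E_\pi e^F=\max_{\pi'}\{\mathbb E_{\pi'}F-\mathrm{KL}(\pi'\|\pi)\}$.
- **Minimax theorem.** For a continuous convex–concave function on a product of compact convex subsets of Euclidean spaces, the minimum and maximum can be exchanged.
- **Dual Sudakov inequality** [PT86]. Let $\|\cdot\|_*$ be a seminorm on a finite-dimensional Euclidean space, and let $\gamma$ be a standard Gaussian vector. A subset of the Euclidean unit ball whose pairwise $\|\cdot\|_*$-distances exceed $\eta$ has log-cardinality at most $C(\mathbb E\|\gamma\|_*/\eta)^2$.

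### Proof of Theorem 1

*Decomposition.* Put $J=\lfloor K/2\rfloor$ and $\mu=\rho\otimes\rho$. For a permutation $\varsigma$ of $[K]$, the pairs $\omega_l=(x_{\varsigma(2l-1)},x_{\varsigma(2l)})$, $l\le J$, are $B^2$-spread under $P$. The numbers $c_l=a_{\varsigma(2l-1)}/\sqrt\nu$ satisfy $\sum_l c_l^2\le1$, and
$$t_f=\frac{K\sqrt\nu}{J}\cdot\frac1{K!}\sum_\varsigma\sum_{l\le J}c_l\phi_f(\omega_l).$$
Apply Theorem 3 to each $\varsigma$, with $\lambda K\sqrt\nu/J$ in place of $\lambda$. Average over $\varsigma$, using $K/J\le3$ and Jensen's inequality. For any fixed $\lambda>0$, this gives functions $\xi$ and $r_f$ of $G$ with
$$t_f=\langle\xi,\phi_f\rangle+r_f,\qquad\|\xi\|\le R,\qquad\mathbb E_Pe^{\lambda|r_f|}\le8e^{\lambda^2\sigma^2},$$
where $R=30B\sqrt{\nu K}$ and $\sigma=27\sqrt\nu\log(2B^2K)$. Choose
$$T=\frac{R^2}{\sigma^2n}+\log(100\Gamma)+\frac d{\max(n,M)},\qquad\lambda=\frac{\sqrt T}\sigma,\qquad\eta=\sigma\sqrt T,\qquad\varepsilon=7\eta.$$
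Since $\max(n,M)\ge(n+m/\Gamma)/5$, it suffices to prove $\mathbb E\,\mathrm{Reg}\le2b+C\eta$. Note that $\lambda\eta=T$ and $\eta\ge R/\sqrt n\ge1/\sqrt n$. By overlap, $\mathbb E_Qe^{\lambda|r_f|}\le8\Gamma e^T\le e^{2T}$.

*Uniform convergence.* Let $\hat Q_N$ denote the average over $N\ge n$ i.i.d. groups from $Q$. For every fixed $\mathcal F'\subseteq\mathcal F$,
$$\mathbb E\max_{f\in\mathcal F'}|\hat Q_Nt_f-\mathbb E_Qt_f|\le\eta\Big(5+\frac{\log|\mathcal F'|}{NT}\Big).\tag{1}$$
Indeed, $\|\phi_f\|\le1$, so the linear part contributes at most $\mathbb E\|\hat Q_N\xi-\mathbb E_Q\xi\|\le R/\sqrt N\le\eta$. For the remainder, Jensen's inequality gives $\mathbb E_Q|r_f|\le2\eta$ and
$$\mathbb E\max_{f\in\mathcal F'}\hat Q_N|r_f|\le\frac{\log(|\mathcal F'|e^{2TN})}{\lambda N}.$$
Adding the three bounds gives (1). If $M<n$, then (1) with $\mathcal F'=\mathcal F$ and $N=n$ gives $\mathbb E\,\mathrm{Reg}\le2b+12\eta$. Assume from now on that $M\ge n$, so that $m/M\le4\Gamma$.

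*The shortlist contains a good student.* By overlap, $P=\Gamma^{-1}Q+(1-\Gamma^{-1})P'$ for some law $P'$ on groups. Generate the unlabeled sample from this mixture. By Chernoff's bound, at least $M$ groups come from the first component, except with probability $e^{-M/4}$. Given the component indicators, the first $M$ of them are i.i.d. from $Q$.

Let $f^*$ maximize $U$. By maximality of $\mathcal L$, some $f^\circ\in\mathcal L$ has $\delta(f^*,f^\circ)\le\varepsilon$. So the averages of $t_{f^*}$ and $t_{f^\circ}$ on those $M$ groups differ by at most $\varepsilon$. Applying (1) to $\mathcal F$ with $N=M$ gives
$$\mathbb E[\mathbb E_Qt_{f^*}-\mathbb E_Qt_{f^\circ}]\le19\eta+e^{-n/4}.\tag{2}$$

*The shortlist is short.* There are at most $(em/M)^M\le(11\Gamma)^M$ sets of $M$ unlabeled groups. By Markov's inequality, the probability that some $|r_f|$ has average above $3\eta$ on one of them is at most
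$$2^d(11\Gamma)^M(8e^T)^Me^{-3MT}\le e^{-MT}\le e^{-n}.$$
Suppose this does not happen. For $v\in L^2(\mu)$, let $\|v\|_*$ be the average of the $M$ largest values of $|\langle\xi(G_j),v\rangle|$ over the unlabeled groups. This is a seminorm, and $\delta(f,f')\le\|\phi_f-\phi_{f'}\|_*+6\eta$. The functions $\phi_f$ with $f\in\mathcal L$ therefore have pairwise $\|\cdot\|_*$-distances above $\eta$. For a standard Gaussian $\gamma$, convexity gives
$$\mathbb E_\gamma\exp\frac{\|\gamma\|_*^2}{4R^2}\le\frac1M\sum_{j\le m}\mathbb E_\gamma\exp\frac{\langle\xi(G_j),\gamma\rangle^2}{4R^2}\le\frac{\sqrt2\,m}M\le6\Gamma.$$
Hence $\mathbb E_\gamma\|\gamma\|_*^2\le4R^2T$. The dual Sudakov inequality yields $\log|\mathcal L|\le CR^2T/\eta^2\le CnT$.

*Selection.* The shortlist is independent of the positive groups. Condition on it and apply (1) with $\mathcal F'=\mathcal L$ and $N=n$. This gives $\mathbb E[\mathbb E_Qt_{f^\circ}-\mathbb E_Qt_{\hat f}]\le C\eta+e^{-n}$. Add (2), and pay $2b$ to pass from $\mathbb E_Qt_f$ to $U(f)$. The exponential terms are $O(\eta)$. ∎

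### Proof of Theorem 2

The upper bound is Theorem 1. For the lower bound, let $\mathcal X=[D]\times\{\pm1\}$ with $\rho$ uniform. The students are $f_v(j,s)=v_js$ for $v\in\{\pm1\}^D$.

**Lemma 1.** *Suppose that instances $(P_u,Q_u)$, $u\in\{\pm1\}^D$, have $U(f_v)=\text{const}+\zeta\langle u,v\rangle/D$ with $\zeta\ge0$. Suppose also that for some fixed laws $P_0,Q_0$ and all $u$,*
$$n\,\mathrm{KL}(Q_u\|Q_0)+m\,\mathrm{KL}(P_u\|P_0)\le D/8.$$
*Then every learner has expected regret at least $\zeta/2$ for some $u$.*

*Proof.* Draw $u$ uniformly, and let $f_{\hat v}$ be the output. If the data come from $(P_0,Q_0)$ independently of $u$, then $\mathbb Ee^{\langle u,\hat v\rangle/2}\le e^{D/8}$. Under the true law, Donsker–Varadhan gives $\mathbb E\langle u,\hat v\rangle/2\le D/8+D/8$. The regret is $\zeta(1-\langle u,\hat v\rangle/D)$. ∎

Write $\bar f=K^{-1}\sum_if(x_i)$. For AUC,
$$U(f_v)=\frac12+\frac K{4(K-1)}\,\mathbb E_Q[f_v(x_I)-\bar f_v].\tag{3}$$
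Let $k=\lceil1/\nu\rceil$. Then $\nu/2\le1/k\le\nu$ and $k\le(K-1)/2$. We give one construction for each of the four terms. In the first three, $I$ is drawn from the teacher, which is therefore exact, and $Q_0$ is $P_0$ together with such an $I$.

The first two constructions share a base law $P_0$ and use $D=d$. The candidates are i.i.d. In each pair $(2l-1,2l)$ with $l\le k$, a fair coin flags one document, and $z_i$ records whether document $i$ is flagged. Call the flagged document $x_l^+$ and the other $x_l^-$. The teacher is uniform on the flagged documents. Put
$$W_l=\tfrac12\big(f_u(x_l^+)-f_u(x_l^-)\big).$$
Under $P_0$, the $W_l$ are independent, and each is the average of two independent fair signs.

Suppose $dQ_u/dP_0$ is a function of $(W_l)_{l\le k}$, and let $\epsilon=k^{-1}\sum_l\mathbb E_{Q_u}W_l$. Swapping and negating the two values $f_u(x_l^\pm)$ preserves $W_l$. So $\mathbb Ef_u(x_l^\pm)=\pm\mathbb EW_l$, and hence $\mathbb E\bar f_u=0$. The cell indices $j$ are uniform and independent of the flags and of the values of $f_u$, and $f_v(j,s)=u_jv_jf_u(j,s)$. By (3), $U$ has the form required in Lemma 1, with $\zeta\ge\epsilon/4$.

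*(i) The term $d/(n+m/\Gamma)$.* Let $dQ_u/dP_0=\prod_l(1+2\epsilon W_l)$ with $\epsilon\le1/2$, so that $\mathbb E_{Q_u}W_l=\epsilon$. Flipping a flag negates $W_l$, so the candidates remain i.i.d. Let $P_u=\Gamma^{-1}Q_u+(1-\Gamma^{-1})P_0$. Bounding KL by $\chi^2$ in each pair gives $\mathrm{KL}(Q_u\|Q_0)\le2k\epsilon^2$. Convexity gives $\mathrm{KL}(P_u\|P_0)\le2k\epsilon^2/\Gamma$. Lemma 1 applies with
$$\epsilon=\min\Big\{\frac12,\ \frac14\sqrt{\frac d{k(n+m/\Gamma)}}\Big\}.$$

*(ii) The term $\log\Gamma$.* Let $P_u=P_0$ and $h=\min\{k,\lfloor\log_2\Gamma\rfloor\}$. Split $[k]$ into $h$ blocks of size at least $\lfloor k/h\rfloor$. Let $A$ be the event that the sum of the $W_l$ over each block is nonnegative. Then $P_0(A)\ge2^{-h}\ge1/\Gamma$. Set
$$Q_u=\tfrac78P_0+\tfrac18P_0(\cdot\mid A).$$
This has overlap $\Gamma$, and $n\,\mathrm{KL}(Q_u\|Q_0)\le\frac n8\log\Gamma\le d/8$. By Khintchine's inequality, each block sum has mean at least $c\sqrt{k/h}$ given $A$. Thus $\epsilon\ge c\sqrt{h/k}\ge c\min\{1,\sqrt{\nu\log\Gamma}\}$.

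*(iii) The term $K/n$.* Take $D=\lfloor(K-1)/(2k)\rfloor$, so that $c\nu K\le D\le d$. The candidates are i.i.d. The privileged feature is a target $y\in\mathcal X$, common to the group and independent of the candidates. Under $P_u=P_0$ it is uniform. Under $Q_u$ it has density $1+\epsilon f_u(y)$, where $\epsilon=\min\{1,\sqrt{D/(8n)}\}$. The overlap is 2, and $\mathrm{KL}(Q_u\|Q_0)\le\epsilon^2$.

Let $N$ be the number of candidates equal to $y$. The teacher is uniform on these if $N\ge k$, and uniform on all candidates otherwise. A candidate different from $y$ has mean score $-f_v(y)/(2D-1)$. Hence
$$\mathbb E[f_v(x_I)-\bar f_v\mid y]=f_v(y)\,\frac{\mathbb E[\mathbb 1\{N\ge k\}(1-N/K)]}{1-1/(2D)}=f_v(y)\Pr\big(\mathrm{Bin}(K-1,\tfrac1{2D})\ge k\big).$$
The binomial has mean at least the integer $k$, so the probability is at least $1/2$. Lemma 1 applies with $\zeta\ge\epsilon/8$.

*(iv) The term $b$.* Take $D=d$, i.i.d. candidates under both laws, a constant privileged feature and the uniform teacher. With $\epsilon=b/4$, let
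$$Q_u(I=i\mid G)=\frac{1+\epsilon(f_u(x_i)-\bar f_u)}K.$$
This is within total variation $b$ of the teacher. Its divergence from the uniform choice is at most $\epsilon^2$, and $n\epsilon^2\le d/8$. By (3), $\zeta=\epsilon/4$.

The largest of the four lower bounds is at least $c\min\{1,b+\Delta\}$. ∎

### Proofs for Examples 1 and 2

For Example 1, use $Q_u$ from construction (i) with $k=K/4$, $\epsilon=1/2$ and $D=2nK$. Let $P=\frac13Q_u+\frac23Q_{-u}$. The PFD objective is affine in $v$, and at least half of the cells appear in no positive group. For such a cell $j$, the coefficient of $v_j$ is $(1-\alpha)$ times a sum of $m$ i.i.d. terms whose mean has sign $-u_j$. Almost surely, for all large $m$, PFD outputs $\hat v_j=-u_j$ on all these cells. Then $\langle u,\hat v\rangle\le0$, and the regret is at least $\zeta\ge1/8$.

For Example 2, the utilities order the documents as independent exponential clocks with rates $v_i$ do. Condition on the session, $x$ and $z$, and let $t$ be the earliest unflagged clock. Its density is proportional to $e^{-Wt}\prod_{i\text{ flagged}}(1-e^{-v_it})$, where $W\ge K-k$ is the total unflagged rate. The product divided by $t^k$ is decreasing in $t$. So $t$ is stochastically smaller than a Gamma variable with shape $k+1$ and rate $W$, and $\mathbb Et\le(k+1)/(K-k)$.

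Given $t$, swapping two flagged clocks changes their joint density by a factor of at most $e^{Vt}$. Each flagged document is therefore first with probability at least $e^{-Vt}/k$. The total variation distance from the teacher is at most $V\,\mathbb Et$. ∎

### Proof of Theorem 3

We may assume that $\mu$ has full support and that $\Phi=-\Phi$. Put $L=\log(4\beta J)$ and $R=10\sqrt{\beta J}$. Fix a distribution $\pi$ on $\Phi$. For a distribution $\pi'\ll\pi$, write $h=\mathbb E_{\pi'}\phi$ and $\kappa=\mathrm{KL}(\pi'\|\pi)$.

*Step 1: A bound for all $\pi'$ at once.* We construct a random variable $Y\ge1$ with $\mathbb Ee^Y\le4$ such that, at every outcome and for every $\pi'$,
$$\sum_ih(\omega_i)^2\le R^2\|h\|^2+289L^2(\kappa+Y).\tag{4}$$

Let $\tau$ range over $2^{-1},\dots,2^{-\lfloor L\rfloor}$, and put $s_\tau=\lceil32L/\tau^2\rceil$. For a tuple of $s_\tau$ functions from $\Phi$, let $E\subseteq\Omega$ be the set where their average exceeds $3\tau/4$ in absolute value. Define
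$$Z_\tau=\mathbb E_{\pi^{\otimes s_\tau}}\exp\big(\#\{i:\omega_i\in E\}-2\beta J\mu(E)\big).$$
For fixed $E$, expanding the product and using spread gives
$$\mathbb E\prod_i\big(1+(e-1)\mathbb 1\{\omega_i\in E\}\big)\le\big(1+(e-1)\beta\mu(E)\big)^J\le e^{2\beta J\mu(E)}.$$
So $\mathbb EZ_\tau\le1$.

Now draw the tuple from $(\pi')^{\otimes s_\tau}$. By Hoeffding's inequality, at each fixed point its average is within $\tau/4$ of $h$, except with probability $2e^{-L}=1/(2\beta J)\le1/2$. Let $N_\tau=\#\{i:|h(\omega_i)|>\tau\}$. The expected value of $\#\{i:\omega_i\in E\}$ is then at least $N_\tau/2$. The expected value of $\mu(E)$ is at most $\mu(|h|>\tau/2)+1/(2\beta J)$. Donsker–Varadhan gives
$$N_\tau\le4\beta J\,\mu(|h|>\tau/2)+2+2s_\tau\kappa+2\log Z_\tau.\tag{5}$$

Since $J4^{-\lfloor L\rfloor}\le1$, we have $\sum_ih(\omega_i)^2\le1+4\sum_\tau\tau^2N_\tau$. Moreover,
$$\sum_\tau\tau^2\le\tfrac13,\qquad\sum_\tau\tau^2\mu(|h|>\tau/2)\le\tfrac{16}3\|h\|^2,\qquad\sum_\tau\tau^2s_\tau\le33L^2.$$
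Let $Y=1+\log(1+\sum_\tau\tau^2Z_\tau)$. Then $\mathbb Ee^Y\le4e/3\le4$, and concavity of the logarithm gives $\sum_\tau\tau^2\log Z_\tau\le Y-1$. Substituting (5),
$$\sum_ih(\omega_i)^2\le\tfrac{256}3\beta J\|h\|^2+264L^2\kappa+8Y,$$
which implies (4).

*Step 2: Choosing $\xi$ for this $\pi$.* Write $r_\phi=\sum_ic_i\phi(\omega_i)-\langle\xi,\phi\rangle$. At each outcome, Donsker–Varadhan and the minimax theorem give
$$\min_{\|\xi\|\le R}\log\mathbb E_\pi e^{\lambda r_\phi}=\max_{\pi'}\Big\{\lambda\Big(\sum_ic_ih(\omega_i)-R\|h\|\Big)-\kappa\Big\}.$$
By Cauchy–Schwarz and (4), the expression in braces is at most
$$17\lambda L\sqrt{\kappa+Y}-\kappa\le81\lambda^2L^2+Y.$$
Choosing a minimizer at each outcome, we obtain $\mathbb E\,\mathbb E_\pi e^{\lambda r_\phi}\le4e^{81\lambda^2L^2}$.

*Step 3: Removing $\pi$.* The quantity $\mathbb E\,\mathbb E_\pi e^{\lambda r_\phi}$ is linear in $\pi$. It is convex in the random vector $\xi$, which ranges over a finite product of balls. By the minimax theorem, a single $\xi$ satisfies the bound of Step 2 for all $\pi$, and in particular for every point mass. Add the bounds for $\phi$ and $-\phi$. ∎

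### Proof of Theorem 4

**(a)** Let $\psi_f(x)\in[0,1]$ be the expected discount of $x$ when it is ranked by $f$ against $K-1$ independent draws from $\rho$. Put $g_\theta(x)=\mathbb E[g(x,z)\mid x,\theta]$ and $w=e/\mathbb Ee$. Given a purchase, the other candidates are i.i.d. from $\rho$ and independent of the purchased one. So, with inner products in $L^2(\rho)$,
$$U(f)=\mathbb E_Q\psi_f(x_I)=\mathbb E[w(\theta)\langle g_\theta,\psi_f\rangle]/\bar g.$$
Define $\|v\|_*=(\mathbb E\langle g_\theta,v\rangle^p)^{1/p}$. Since $\mathbb Ew=1$ and $w\le\Gamma$, Jensen's inequality gives
$$|U(f)-U(f')|\le\Gamma^{1/p}\|\psi_f-\psi_{f'}\|_*/\bar g.$$

On an unlabeled group, the product $\prod_{i\le p}g(x_i,z_i)(\psi_f-\psi_{f'})(x_i)$ lies in $[-1,1]$ and has mean $\|\psi_f-\psi_{f'}\|_*^p$. With probability at least $1-1/n$, its sample average is within $\eta=C\sqrt{(d+\log n)/m}$ of this mean for all pairs $f,f'$.

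Let $\mathcal L$ be a maximal set of students whose pairwise sample averages exceed $\varepsilon^p+\eta$. On the event above, members of $\mathcal L$ are more than $\varepsilon$ apart in $\|\cdot\|_*$, and every student is within $\varepsilon+(2\eta)^{1/p}$ of $\mathcal L$. As $\|g_\theta\|\le1$, we have $\mathbb E\|\gamma\|_*\le\sqrt p$. The dual Sudakov inequality gives $\log|\mathcal L|\le Cp/\varepsilon^2$.

Return the member of $\mathcal L$ with the highest average $\psi_f(x_I)$ on the positive groups. By Hoeffding's maximal inequality,
$$\mathbb E\,\mathrm{Reg}\le\frac{\Gamma^{1/p}}{\bar g}\big(\varepsilon+(2\eta)^{1/p}\big)+\frac{C\sqrt p}{\varepsilon\sqrt n}+\frac1n.$$
Take $\varepsilon^2=\bar g\sqrt{p/n}\,\Gamma^{-1/p}$.

**(b)** Use $\mathcal X$ and $f_v$ from the proof of Theorem 2. Constants $C_K$ depend only on $K$. Put $A=\Gamma^{1/p}$. Let $D$ be the least even integer above $C_K'A\max(A,\sqrt n)$, where $C_K'$ is sufficiently large. Choose $\tau\in[A,2A]$ such that $\tau\sqrt D$ is an even integer. This integer is at most $D$.

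We first construct a law $\Pi_u$ on $\theta\in\{\pm1\}^D$ under which any $K$ coordinates are uniform, yet $S=\langle\theta,u\rangle/\sqrt D$ equals $\tau$ with probability at least $\kappa/\Gamma$. Here $\kappa\in(0,1)$ depends only on $K$.

Let $\Lambda$ be the law of $S$ for uniform $\theta$. By the central limit theorem, the matrix $(\mathbb E_\Lambda S^{i+j}\mathbb 1\{|S|\le1\})_{0\le i,j\le K}$ converges to a positive definite matrix as $D\to\infty$. Inverting it gives functions $\chi_0,\dots,\chi_K$ with $|\chi_j|\le C_K$ and $\mathbb E_\Lambda[\chi_j(S)S^i]=\mathbb 1\{i=j\}$ for $0\le i\le K$. Consider
$$\Big(1-\frac{2\kappa}\Gamma\sum_{0\le j\le K,\ j\text{ even}}\tau^j\chi_j\Big)\Lambda+\frac\kappa\Gamma(\delta_\tau+\delta_{-\tau}).$$
For even $j\le K$ we have $\tau^j\le2^p\Gamma$, so this measure is nonnegative for small $\kappa$. Its moments of orders $0,\dots,K$ equal those of $\Lambda$. Draw $S$ from it, and draw $\theta$ uniformly given $S$. The conditional mean of a product of $r$ distinct coordinates is a polynomial of degree $r$ in $S$, namely a rescaled Krawtchouk polynomial. All such products with $1\le r\le K$ therefore have mean zero, as required.

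Let the session be $\theta\sim\Pi_u$, with $z=\mathbb 1\{f_\theta(x)=1\}$ and $g(x,z)=z$. Then $g$ has mean $1/2$ in every session. A group involves at most $K$ coordinates of $\theta$, so $P_u$ does not depend on $u$. Define $w$ by
$$w\,\Pi_u=(1-\kappa/2)\,\Pi_u+(\kappa/2)\,\Pi_u(\cdot\mid S=\tau).$$
Then $\mathbb Ew=1$ and $w\le1+\Gamma/2\le\Gamma$. Set $e=w/\Gamma$. In positive groups, $\theta$ has law $w\Pi_u$, and $x_I$ is uniform on $\{f_\theta=1\}$. Hence
$$\mathbb E_{Q_u}f_v(x_I)=\frac{\kappa\tau}{2\sqrt D}\cdot\frac{\langle u,v\rangle}D.$$
Each $f_v$ is positive on half of $\mathcal X$. So $\psi_{f_v}=c_0+c_1f_v$ for constants depending only on $K$ and the discount, and $c_1>0$ because $\mathrm{disc}(1)>\mathrm{disc}(K)$. Thus $U$ has the form in Lemma 1 with $\zeta=c_1\kappa\tau/(2\sqrt D)$.

Let $Q_0$ be the law of a positive group for uniform $\theta$ and constant engagement. A positive group can be generated from $K$ i.i.d. uniform cells, the corresponding coordinates of $\theta$, and independent randomness. Given $S=\tau$ and fewer than $K$ coordinates, a further coordinate has mean at most $(\tau\sqrt D+K)/(D-K)$ in absolute value. A sign with mean $t$ has divergence at most $t^2$ from a fair sign. The chain rule, convexity and data processing give
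$$n\,\mathrm{KL}(Q_u\|Q_0)\le C_K\,n\tau^2/D\le D/8.$$
By Lemma 1, the regret is at least $\zeta/2\ge c'\min\{1,(A^2/n)^{1/4}\}$. ∎

### Proof of Theorem 5

Let $X\in\mathbb R^{K\times d}$ have rows $x_i$, so that $\xi=X^\top a$. Matrix norms below are operator norms. For $W\in\mathbb R^{d\times K}$ with $\|W\|\le1$, we have $\|W^\top\xi\|\le\sqrt\nu\|XW\|$.

Under $P$ and given the query, $\|XW\|$ and $\|X\|$ are 1-Lipschitz functions of standard Gaussians, with means at most $2\sqrt K$ and $2\sqrt d$. Passing to $Q$ multiplies tail probabilities by at most $\Gamma$. Therefore
$$\mathbb E_Q\|XW\|^2\le C(K+\log\Gamma),\qquad\mathbb E_Q\|X\|^2\le C(d+\log\Gamma).$$
The subspace $V$ is independent of the positive groups. So the component of $\hat w-w^*$ in $V$ has expected squared norm at most $C\nu(K+\log\Gamma)/n$.

It remains to bound the component of $w^*$ orthogonal to $V$. Let $N(W)=(\sum_{j\le m}\|X_jW\|^2)^{1/2}$, summed over the unlabeled groups. This is a seminorm in $W$. For fixed $\|W\|\le1$ and given the queries, it is 1-Lipschitz in the underlying Gaussians, with mean at most $C\sqrt{mK}$. A $\frac12$-net of the operator-norm ball has at most $5^{Kd}$ points, so
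$$\Big(\mathbb E\sup_{\|W\|\le1}N(W)^4\Big)^{1/2}\le CK(m+d).$$
Let $\lambda_K$ be the $K$-th largest eigenvalue of $m^{-1}\sum_j\xi_j\xi_j^\top$. Taking the columns of $W$ to be an orthonormal basis of $V$ gives $K\lambda_K\le\nu N(W)^2/m$. Hence $(\mathbb E\lambda_K^2)^{1/2}\le C\nu(1+d/m)$.

Let $\ell_j=(dQ/dP)(G_j)\in[0,\Gamma]$, with average $\bar\ell$, and put $\tilde w=m^{-1}\sum_j\ell_j\xi_j$. Then $\mathbb E\tilde w=w^*$ and
$$\mathbb E\|\tilde w-w^*\|^2\le\frac\Gamma m\,\mathbb E_Q\|\xi\|^2\le\frac{C\Gamma\nu(d+\log\Gamma)}m.$$
By Cauchy–Schwarz, the component of $\tilde w$ orthogonal to $V$ has squared norm at most $\Gamma\bar\ell\lambda_K$. Since $\mathbb E\bar\ell^2\le1+\Gamma/m\le2$, this has expectation at most $C\Gamma\nu(1+d/m)$. Adding the three contributions and using $\log\Gamma\le\Gamma\le m$ completes the proof. ∎
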